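\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\begin{center}
{\bf\Large Can brains with long periods look random?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
\vspace{-0.3cm}
{\small
For every $\eta>0$ there are $K$ and $\delta>0$ such that, along any
cycle of length at least $2^{(1-\delta)n}$, an $n$-neuron
McCulloch-Pitts network agrees in all but a fraction $\eta$ of its
updates with a network in which each neuron has at most $K$ incoming
and $K$ outgoing synapses. Along such a cycle, every set of
$(\frac12+\eta)n$ neurons displays a serial correlation of magnitude
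at least $1/K$. On the other hand, if pseudorandom functions of
logarithmic depth exist, then there are networks with period exactly
$2^n$ in which $n^{1-\varepsilon}$ neurons fire pseudorandomly from a
random initial state.
}

\section{Introduction}\label{sec.intro}
The electroencephalogram of a healthy brain looks disorderly, and an
epileptic seizure often shows up as a loss of this disorder. Chv\'atal
and Goldsmith~\cite{CG12} asked whether the classical model of
McCulloch and Pitts~\cite{MP43}, left without external input, can
produce such disorder. Can it serve as a random number generator?

To describe the model, we write $1$ for a neuron that fires and $-1$
for one that does not. We set $\sgn t=1$ when $t\ge 0$ and
$\sgn t=-1$ otherwise. A {\em threshold function\/} is a function of
the form $x\mapsto\sgn(w\cdot x-\theta)$. A {\em McCulloch-Pitts
network\/} with $n$ neurons is a mapping
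$\Phi=(f_1,\ldots,f_n):\{\pm1\}^n\rightarrow\{\pm1\}^n$ with
\[
f_i(x)=\sgn(w_i\cdot x-\theta_i)\;\;\;\;\;\;\;\;\;(i=1,2,\ldots,n).
\]
The weights $w_{ij}$ and the thresholds $\theta_i$ are arbitrary real
numbers. There is a {\em synapse from $j$ to $i$\/} when
$w_{ij}\ne 0$. Every trajectory $x,\Phi(x),\Phi^2(x),\ldots$ ends in a
{\em cycle.\/} When a single cycle passes through all the states, the
network has {\em period $2^n$.}

Chv\'atal and Goldsmith regarded period $2^n$ as a prerequisite of
apparent randomness. They attained it for every $n$, noted that their
networks have glaring serial correlations, and asked for networks that
pass statistical tests. Networks with period $2^n$ were also
constructed by Muscinelli, Gerstner, and Brea~\cite{MGB17}. Elyada and
Horn~\cite{EH05} had approached the subject from the other end: their
experiments with dense random orthogonal weight matrices gave good
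statistics, with cycles about as long as those of a random mapping,
which is roughly $2^{n/2}$.

Chv\'atal, Goldsmith, and Yang~\cite{CGY16} later proved that linear
programming tells a McCulloch-Pitts network from a random function,
given its values at $(2+\varepsilon)n$ independent random states. They
left open whether trajectories can deceive simpler observers. They
also considered observers who see only some of the neurons. For a
single visible neuron, they recorded a referee's sketch of a generator
based on one-way functions, as well as an experimental success from
Goldsmith's thesis~\cite{Gol15}. The sketch gives no control of the
period.

\section{The question}\label{sec.que}
Can one network have both a very long cycle and good statistics? We
take the most elementary statistic that an observer might compute. If
$X$ is distributed uniformly over a cycle of $\Phi$, then
\[
\cov(j,i)=\Cov(X_j,f_i(X))
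\]
is the covariance, over one round of the cycle, between the activity
of neuron $j$ and that of neuron $i$ one step later. Can all these
covariances be close to zero?

Looking at one neuron at a time reveals no obstacle. When the period
is $2^n$, an inequality of Gotsman and Linial~\cite{GL94} gives
$\max_j|\cov(j,i)|\ge 1/\sqrt{2n}$, and the majority function shows
that no more than the order $1/\sqrt n$ can be guaranteed for a single
balanced threshold function. Nor is there a shortage of synapses.
One-to-one McCulloch-Pitts networks satisfy $\Phi(-x)=-\Phi(x)$, and
so a result of Zapata-Cort\'es and Aracena~\cite[Proposition
4.1]{ZA25} implies that, when the period is $2^n$ and $n\ge 3$, every
neuron depends on all $n$ neurons.

Nevertheless, the answer is negative. It remains negative for cycles
that cover only a fraction $2^{-\delta n}$ of the states, where
$\delta$ is a small positive constant. The reason is a structure
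theorem, stated in Section~\ref{sec.ans} and proved in
Section~\ref{sec.why}: a network that loses little entropy in one step
behaves like a network of bounded degree. In Section~\ref{sec.prg} we
show, under a standard cryptographic assumption, that the answer
changes for an observer who sees only $n^{1-\varepsilon}$ suitably
chosen neurons.

\section{The answer}\label{sec.ans}
We let $H$ denote Shannon entropy, measured in bits, and we let $h$
denote the binary entropy function.

\begin{theorem}\label{thm.sparse}
For every $\eta>0$ there are $K$ and $\delta>0$ with the following
property. Let $\Phi$ be a McCulloch-Pitts network with any number $n$
of neurons and let $X$ be a random vector in $\{\pm1\}^n$ such that
\begin{equation}\label{eq.hyp}
H(\Phi(X))\ge(1-\delta)n.
\end{equation}
Then there is a McCulloch-Pitts network $\Psi$ on the same neurons
such that
\begin{itemize}
\item[(i)] each neuron has at most $K$ incoming and at most $K$
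outgoing synapses in $\Psi$,
\item[(ii)] the expected number of coordinates in which $\Psi(X)$ and
$\Phi(X)$ differ is at most $\eta n$,
\item[(iii)] if $\Psi$ has a synapse from $j$ to $i$, then
$|\Cov(X_j,f_i(X))|\ge 1/K$.
\end{itemize}
\end{theorem}

When $X$ is uniform over a cycle, so is $\Phi(X)$, and then
(\ref{eq.hyp}) says that the cycle has length at least
$2^{(1-\delta)n}$. Let us draw the consequences before proving
Theorem~\ref{thm.sparse}.

\begin{theorem}\label{thm.cycle}
For every $\eta>0$ and every positive integer $\tau$ there are $K$ and
$\delta>0$ with the following property. If $X$ is uniform over a cycle
of length at least $2^{(1-\delta)n}$ of an $n$-neuron McCulloch-Pitts
network $\Phi$, then
\begin{itemize}
\item[(a)] for all but at most $\eta n$ neurons $i$, there is a neuron
$j$ with $|\cov(j,i)|\ge 1/K$,
\item[(b)] every set of at least $(\frac12+\eta)n$ neurons includes
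neurons $i$ and $j$, possibly equal, with $|\cov(j,i)|\ge 1/K$,
\item[(c)] each coordinate of $\Phi^\tau(X)$ can be predicted from a
fixed set of at most $K$ coordinates of $X$ in such a way that the
expected number of wrong predictions is at most $\eta n$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $\eta'\le 1/2$ with $\eta'+h(\eta')<\eta$ and apply
Theorem~\ref{thm.sparse} with $\eta'$ in place of $\eta$; we may
assume that $\delta\le\eta'$. Given a set $I$ of neurons, let $J$ be
the set of neurons that have synapses to $I$ in $\Psi$. The
restriction of $\Phi(X)$ to $I$ has entropy at least $|I|-\delta n$.
It is determined by the restriction of $X$ to $J$ together with the
set of coordinates where $\Psi(X)$ errs, and this random set has
entropy at most $h(\eta')n$. Therefore
\[
|J|>|I|-\eta n.
\]
Taking for $I$ the neurons with no incoming synapses in $\Psi$, we get
(a) from (iii). If $|I|\ge(\frac12+\eta)n$, then $|J|>n/2$, and so $J$
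meets $I$; this gives (b).

We prove (c) by induction on $\tau$, requiring in addition that each
coordinate of $X$ be used in at most $K$ predictions. The case
$\tau=1$ is Theorem~\ref{thm.sparse}. Let $\Psi'$ predict
$\Phi^{\tau-1}$ with at most $\eta n/2$ expected errors and with
constant $K'$. Let $\Psi''$ predict $\Phi$ with at most
$\eta n/(2K')$ expected errors. Since $\Phi(X)$ is distributed as $X$,
the mapping $\Psi'\circ\Psi''$ predicts $\Phi^\tau$ with at most
$\eta n$ expected errors.
\end{proof}

We will see in Section~\ref{sec.prg} that the constant $\frac12$ in
(b) is best possible, even for networks with period $2^n$.

\section{Why must the network be nearly sparse?}\label{sec.why}
This section is the proof of Theorem~\ref{thm.sparse}. We first show
that most neurons are close to smooth functions of linear forms with
moderate coefficients. These forms cannot simply be read off from the
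weights, since (\ref{eq.hyp}) allows $X$ to lie on a hyperplane where
the dominant parts of all the weight vectors cancel. We then suppose
that a neuron $j$ has a small effect on each of many neurons, and
consider a suitably weighted sum of their outputs. On the one hand,
the outputs are nearly independent, and so this sum is nearly normal.
On the other hand, flipping neuron $j$ shifts it by a nearly constant
amount. These conclusions are incompatible, since a normal random
variable has no independent two-valued summand.

Throughout, $X$ satisfies (\ref{eq.hyp}) and $Y=\Phi(X)$. We write
$o(1)$ for a quantity that tends to zero with $\delta$, uniformly in
$n$, $\Phi$, and $X$, when the auxiliary constants
($M,\lambda,\varepsilon,\ldots$) are fixed. We write $o(n)$ for
$n\cdot o(1)$. The Euclidean norm of a vector is $|\cdot|$ and the
operator norm of a matrix is $\|\cdot\|$. For random vectors $Z,Z'$ in
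${\bf R}^n$, we set
\[
d(Z,Z')=\frac1n\sum_{i=1}^n\E|Z_i-Z'_i|
\;\le\;\Bigl(\frac1n\,\E|Z-Z'|^2\Bigr)^{1/2}.
\]
For a function $\varphi$ on $\{\pm1\}^n$, we let $\partial_j\varphi(u)$
be half the difference between its values with $u_j$ set to $1$ and
with $u_j$ set to $-1$. We let $\widehat\varphi(J)$ denote its Fourier
coefficients. We need the following known facts.
\begin{itemize}
\item[(F1)] (Marton~\cite{Mar86}.) A random vector $Z$ in $\{\pm1\}^n$
with $H(Z)\ge(1-\gamma)n$ can be coupled with a uniform vector $U$ so
that $d(Z,U)\le2\sqrt\gamma$. In particular,
$\frac1n\sum_i|\E Z_i|\le2\sqrt\gamma$.
\item[(F2)] (Subadditivity and concavity of entropy.) If $R$ is a
random vector in $\{0,\pm2\}^n$ with $d(R,0)=o(1)$, then $H(R)=o(n)$.
\item[(F3)] (The robust Chow theorem of O'Donnell and
Servedio~\cite{OS11}, in the form of \cite[Theorem 7]{DDFS14}.) There
is a function $\chi$ with $\lim_{t\rightarrow0}\chi(t)=0$ such that
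the following holds for every $M$. If $f$ is a threshold function on
$\{\pm1\}^M$, if $g:\{\pm1\}^M\rightarrow[-1,1]$, and if
$\sum_{|I|\le1}(\widehat f(I)-\widehat g(I))^2\le t$, then the average
of $|f-g|$ is at most $\chi(t)$.
\item[(F4)] (The Poincar\'e inequality~\cite[Chapter 2]{OD14}.) If $U$
is uniform, then the variance of $\varphi(U)$ is at most
$\sum_j\E(\partial_j\varphi(U))^2$.
\item[(F5)] (The Schur test.) If the absolute values of the entries of
a matrix sum to at most $s$ in each row and in each column, then its
operator norm is at most $s$.
\end{itemize}

A threshold function that takes each of its values on half of the cube
is odd. Our first lemma is a robust version of this familiar fact.

\begin{lemma}\label{lem.odd}
If $X'$ has the same distribution as $X$ and $d(X,-X')=o(1)$, then
$d(\Phi(X),-\Phi(X'))=o(1)$.
\end{lemma}
\begin{proof}
Set $R=X+X'$. By (F2), we have $H(R)=o(n)$, and so both
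$H(\Phi(X)\mid R)$ and $H(\Phi(X')\mid R)$ are $n-o(n)$. Once $R$ is
fixed, $f_i(X)$ and $-f_i(R-X)$ are nondecreasing $\pm1$-valued
functions of the single number $w_i\cdot X$. One of them therefore
dominates the other, which implies
\[
\E\bigl(\,|f_i(X)+f_i(X')|\;\big|\;R\bigr)
=\bigl|\,\E(f_i(X)\mid R)+\E(f_i(X')\mid R)\,\bigr|.
\]
By (F1), applied to the conditional distributions, and by concavity of
the square root, the average of the right-hand side over $i$ and $R$
is $o(1)$.
\end{proof}

Since $H(X)\ge H(Y)$, fact (F1) provides uniform vectors $U$ and $V$,
defined jointly with $X$, such that
\begin{equation}\label{eq.couple}
d(U,X)=o(1),\;\;\;\;\;d(V,Y)=o(1).
\end{equation}
We fix this joint distribution of $(U,X,V)$.

The vector $V$ need not be close to $\Phi(U)$. To show that it still
depends on $U$ in the manner of threshold functions, we flip blocks of
coordinates, a device used by Peres~\cite{Per04}. Take a positive
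integer $M$ and a mapping
$\kappa:\{1,\ldots,n\}\rightarrow\{1,\ldots,M\}$. For $\omega$ in
$\{\pm1\}^M$ and $u$ in $\{\pm1\}^n$, define $u^\omega$ by
$u^\omega_j=\omega_{\kappa(j)}u_j$. Given $U=u$, draw pairs
$(X^\omega,V^\omega)$, independently for different $\omega$, from the
conditional distribution of $(X,V)$ given $U=u^\omega$. Each triple
$(U^\omega,X^\omega,V^\omega)$ is then distributed as $(U,X,V)$.

\begin{lemma}\label{lem.box}
The expected number of subscripts $i$ for which
$\omega\mapsto V^\omega_i$ is not a threshold function is $o(n)$,
uniformly in $\kappa$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the list of the $2^M$ vectors
$\Delta^\omega=X^\omega-U^\omega$. By (F2), we have $H(\Delta)=o(n)$,
and so $H(U\mid\Delta)=n-o(n)$. For each value of $\Delta$, use (F1)
to couple the conditional distribution of $U$ with the uniform
distribution, and to couple the uniform distribution with the
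conditional distribution of $-U$. Composing these couplings, we get a
random vector $U'$ such that $(U',\Delta)$ is distributed as
$(U,\Delta)$ and $d(U,-U')=o(1)$.

The vector $X'^{\omega}=U'^{\omega}+\Delta^\omega$ is distributed as
$X^\omega$, and $d(X^\omega,-X'^{\omega})=o(1)$. By
Lemma~\ref{lem.odd} and (\ref{eq.couple}), all but $o(n)$ subscripts
$i$, in expectation, satisfy
\[
V^\omega_i=f_i(X^\omega)=-f_i(X'^{\omega})\;\;\;\mbox{ for all }\omega.
\]
For such a subscript, the number
\[
w_i\cdot(X^\omega-X'^{\omega})
=\sum_{j=1}^n w_{ij}(U_j-U'_j)\,\omega_{\kappa(j)}
\]
is nonzero and its sign is $V^\omega_i$. This number is a linear
function of $\omega$.
\end{proof}

Let $C$ be the matrix with entries $c_{ij}=\E V_iU_j$ and with rows
$c_i$. Since $U$ and $V$ are both uniform, the Cauchy-Schwarz
inequality gives $\E(y\cdot V)(x\cdot U)\le|x|\,|y|$ for all $x,y$ in
${\bf R}^n$. Hence $\|C\|\le1$; in particular, every row and every
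column of $C$ has Euclidean norm at most $1$.

Next, we fit a bounded function of a linear form to each row, in the
spirit of~\cite{DDFS14}. Given $\lambda$ with $0<\lambda<1$, let $a_i$
be the vector that minimizes
\[
\E\ln\cosh(a\cdot U)-c_i\cdot a+\lambda|a|^2/2
\]
over all $a$ in ${\bf R}^n$. Set $g_i(u)=\tanh(a_i\cdot u)$ and
$g=(g_1,\ldots,g_n)$. The minimized function vanishes at $a=0$, and it
is at least $\lambda|a|^2/2-\ln2$ because $\ln\cosh t\ge|t|-\ln2$ and
$c_i\cdot a\le\E|a\cdot U|$. Its gradient vanishes at $a_i$. Thus
\begin{equation}\label{eq.fit}
|\lambda a_i|^2\le2\lambda
\;\;\;\mbox{ and }\;\;\;
c_{ij}-\lambda a_{ij}=\E g_i(U)U_j=\E\,\partial_jg_i(U).
\end{equation}
Since $\partial_jg_i$ has everywhere the sign of $a_{ij}$, it follows
that
\begin{equation}\label{eq.dom}
\lambda|a_{ij}|+\E|\partial_jg_i(U)|=|c_{ij}|.
\end{equation}

\begin{lemma}\label{lem.smooth}
We have $d(V,g(U))\le\beta(\lambda)+o(1)$, where
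$\beta(\lambda)=\chi(\sqrt\lambda)+64\sqrt\lambda$.
\end{lemma}
\begin{proof}
Set $M=\lceil1/\lambda\rceil$ and choose $\kappa$ uniformly at random,
independently of $U$. Fix $i$, and let $W$ be the sum of the squares
of the Fourier coefficients of degree at most one of the function
$\omega\mapsto V^\omega_i-g_i(U^\omega)$. We claim that
$\E W\le32\lambda$.

Set $e(u)=\E(V_i\mid U=u)-g_i(u)$. We have $|e|\le2$ and
$\widehat e(\emptyset)=0$, and (\ref{eq.fit}) gives
$\sum_j\widehat e(\{j\})^2\le2\lambda$. Let $O(J)$ be the set of values
that $\kappa$ takes an odd number of times on $J$. The Fourier
coefficient of $\omega\mapsto e(U^\omega)$ at a set $I$ is
\[
\sum_{J:\,O(J)=I}\widehat e(J)\prod_{j\in J}U_j,
\]
and its mean square over $U$ is $\sum_{J:\,O(J)=I}\widehat e(J)^2$.
Given $\kappa$ and $U$, the differences
$V^\omega_i-g_i(U^\omega)-e(U^\omega)$ are independent, with mean zero
and variance at most $1$. Therefore
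\[
\E W\le\sum_J\widehat e(J)^2\Pr(|O(J)|\le1)+(M+1)2^{-M}.
\]
When $|J|\ge2$, remove two elements $j,k$ from $J$ to get a set $J'$.
The event $|O(J)|\le1$ requires $|O(J')|\le3$, and it also requires
that $\kappa(j)=\kappa(k)$ or that one of these two values belong to
$O(J')$. Its probability is thus at most $7/M$. We conclude that
$\E W\le2\lambda+28/M+2/M\le32\lambda$.

By Markov's inequality, $W>\sqrt\lambda$ with probability at most
$32\sqrt\lambda$. If $W\le\sqrt\lambda$ and $\omega\mapsto V^\omega_i$
is a threshold function, then (F3) bounds the average of
$|V^\omega_i-g_i(U^\omega)|$ over $\omega$ by $\chi(\sqrt\lambda)$. In
all other cases, this average is at most $2$. Now take expectations,
average over $i$, and use Lemma~\ref{lem.box}.
\end{proof}

\begin{lemma}\label{lem.conc}
If $|b_i|\le\alpha$ for all $i$, then, for every $j$, the random
variable $D=\sum_ib_i\,\partial_jg_i(U)$ satisfies
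$\E|D-\E D|\le9\alpha\lambda^{-4}$.
\end{lemma}
\begin{proof}
Let $\psi$ be $\tanh$ or $\tanh'$; in both cases $|\psi''|\le2$. The
quantity $\partial_k[\psi(a_i\cdot u)]$ is $a_{ik}$ times the average
of $\psi'$ over an interval of length $2|a_{ik}|$ with one endpoint at
$a_i\cdot u$. With (\ref{eq.dom}), this gives
\begin{equation}\label{eq.taylor}
\partial_k[\psi(a_i\cdot u)]=a_{ik}\psi'(a_i\cdot u)+r_{ik}(u),
\;\;\;\;\;|r_{ik}(u)|\le2a_{ik}^2\le2\lambda^{-2}c_{ik}^2.
\end{equation}
By (F5), the matrix $(r_{ik}(u))$ has norm at most $2\lambda^{-2}$ for
every $u$. Taking $\psi=\tanh$ and using (\ref{eq.fit}), we get
\[
\bigl(\lambda+\E\tanh'(a_i\cdot U)\bigr)\,a_{ik}=c_{ik}-\E r_{ik}(U).
\]
Since $\tanh'\ge0$, it follows that the matrix $A=(a_{ik})$ satisfies
$\|A\|\le(1+2\lambda^{-2})/\lambda\le3\lambda^{-3}$.

Now set $\gamma_i=b_ia_{ij}$ and
$\varphi(u)=\sum_i\gamma_i\tanh'(a_i\cdot u)$. By (\ref{eq.dom}) we
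have $|\gamma|\le\alpha/\lambda$, and by (\ref{eq.taylor}) we have
$|D-\varphi(U)|\le2\alpha\lambda^{-2}$. Since $|\tanh''|\le1$, formula
(\ref{eq.taylor}) with $\psi=\tanh'$ shows that the vector
$(\partial_1\varphi(u),\ldots,\partial_n\varphi(u))$ has norm at most
$(\|A\|+2\lambda^{-2})|\gamma|\le5\alpha\lambda^{-4}$. By (F4), the
standard deviation of $\varphi(U)$ is at most $5\alpha\lambda^{-4}$,
and the lemma follows.
\end{proof}

The next lemma is the heart of the argument: the small entries of $C$
carry almost no weight.

\begin{lemma}\label{lem.core}
For every $\zeta$ with $0<\zeta<1$ there is an $\varepsilon$ with
$0<\varepsilon<1$ such that, whenever $\delta$ is sufficiently small
in terms of $\zeta$,
\[
\sum_{i,j:\;|c_{ij}|\le\varepsilon}c_{ij}^2\le\zeta n.
\]
\end{lemma}
\begin{proof}
Set
\[
\rho=\frac{\zeta}{\pi}\exp\Bigl(-\frac{\pi^2}{2\zeta}\Bigr),
\;\;\;\;\;\xi=\frac{\zeta\rho}{12},
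\;\;\;\;\;N=\lceil\xi^{-2}\rceil,
\;\;\;\;\;\varepsilon_0=1.
\]
For $r=0,1,\ldots,N-1$, choose a positive $\lambda_r\le\xi^2$ with
$\beta(\lambda_r)\le\xi^2\varepsilon_r^2/9$ and then set
$\varepsilon_{r+1}=\xi\lambda_r^4\varepsilon_r/9$. We will show that
$\varepsilon=\varepsilon_N$ has the required property. By
Lemma~\ref{lem.smooth}, we may assume that, for each of these $N$
values of $r$, the mapping $g$ defined with $\lambda=\lambda_r$
satisfies
\begin{equation}\label{eq.close}
d(V,g(U))\le\xi^2\varepsilon_r^2/8.
\end{equation}

Since $\sum_{i,j}c_{ij}^2\le n$, there is an $r<N$ such that the
squares of the entries with
$\varepsilon_{r+1}<|c_{ij}|\le\varepsilon_r$ sum to at most $\xi^2n$.
Fix this $r$ and set $\lambda=\lambda_r$. Write $C=B+B'+B''$, where
$B'$ holds the entries just described, $B$ holds those of smaller
absolute value, and $B''$ holds those of larger absolute value. Set
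$v_j=\sum_ib_{ij}^2$, so that $v_j\le1$. It suffices to prove that
$\sum_jv_j\le\zeta n$.

We are going to compare
\[
Z=B^{\top}V\;\;\;\mbox{ with }\;\;\;G(U)=(B+B')^{\top}g(U).
\]
Since $V$ is uniform, we have $\E|B'^{\top}V|^2\le\xi^2n$. By (F5), we
have $\|B''\|\le1/\varepsilon_r$, and so $\|B+B'\|\le2/\varepsilon_r$.
By (\ref{eq.close}), we have
$\E|V-g(U)|^2\le\xi^2\varepsilon_r^2n/4$. Together, these bounds give
\begin{equation}\label{eq.ZG}
d(Z,G(U))\le2\xi.
\end{equation}

Next, consider
\[
\partial_jG_j(U)=\sum_ib_{ij}\,\partial_jg_i(U)
+\sum_ib'_{ij}\,\partial_jg_i(U).
\]
By (\ref{eq.dom}), the expected absolute value of the second sum,
averaged over $j$, is at most $\xi^2$. By Lemma~\ref{lem.conc}, the
expected deviation of the first sum from its mean is at most $\xi$. By
(\ref{eq.fit}), this mean is $v_j-\lambda\sum_ib_{ij}a_{ij}$, and
\[
\frac1n\sum_{i,j}|b_{ij}|\,|\lambda a_{ij}|
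\le\frac1n\sum_i|c_i|\,|\lambda a_i|\le\sqrt{2\lambda}\le2\xi.
\]
Hence the average of $\E|\partial_jG_j(U)-v_j|$ over $j$ is at most
$4\xi$. We can write $G_j(u)=u_j\,\partial_jG_j(u)+\overline G_j(u)$,
where $\overline G_j$ does not depend on $u_j$. With (\ref{eq.ZG}), we
conclude that
\begin{equation}\label{eq.split}
\frac1n\sum_j\E\bigl|Z_j-v_jU_j-\overline G_j(U)\bigr|\le6\xi.
\end{equation}

Finally, take any $j$ with $v_j\ge\zeta/2$ and set $t=\pi/(2v_j)$.
Since $U_j$ is independent of $\overline G_j(U)$, we have
\[
\E\cos\bigl(t(v_jU_j+\overline G_j(U))\bigr)
=\cos(\pi/2)\,\E\cos(t\overline G_j(U))=0.
\]
On the other hand, $|tb_{ij}|\le\pi\xi/\zeta\le1$ for all $i$, and
$\cos x\ge\exp(-x^2)$ when $|x|\le1$. Since $V$ is uniform,
\[
\E\cos(tZ_j)=\prod_i\cos(tb_{ij})\ge\exp(-t^2v_j)
\ge\exp\Bigl(-\frac{\pi^2}{2\zeta}\Bigr).
\]
As $t\le\pi/\zeta$, the $j$-th term of the sum in (\ref{eq.split}) is
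at least $\rho$. There are therefore at most $6\xi n/\rho=\zeta n/2$
such subscripts $j$. Each of them contributes at most $1$ to
$\sum_jv_j$, and each of the others contributes less than $\zeta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sparse}]
We may assume that $\eta<1$. Choose $\lambda$ with
$\beta(\lambda)\le\eta/4$, and take the $\varepsilon$ that
Lemma~\ref{lem.core} provides for $\zeta=(\lambda\eta/4)^2$. Call a
pair $(i,j)$ {\em strong\/} if $|c_{ij}|>\varepsilon$. Each row and
each column includes at most $\varepsilon^{-2}$ strong pairs.

Set $a'_{ij}=a_{ij}$ for strong pairs and $a'_{ij}=0$ for the others.
By (\ref{eq.dom}),
\[
\frac1n\sum_i\E|g_i(U)-\tanh(a'_i\cdot U)|
\le\frac1n\sum_i|a_i-a'_i|\le\frac{\sqrt\zeta}{\lambda}=\frac\eta4.
\]
Let $\Psi_0$ be the network with neurons $\sgn(a'_i\cdot x)$. Whenever
$\sgn(a'_i\cdot U)\ne V_i$, we have $|V_i-\tanh(a'_i\cdot U)|\ge1$. By
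Lemma~\ref{lem.smooth}, the expected number of coordinates in which
$\Psi_0(U)$ and $V$ differ is thus at most $\eta n/2+o(n)$. Changing
one input of $\Psi_0$ changes at most $\varepsilon^{-2}$ outputs, and
so (\ref{eq.couple}) gives the same bound for $\Psi_0(X)$ and $Y$.

For every pair $(i,j)$, we have
\[
|\Cov(X_j,Y_i)-c_{ij}|\le2\,\E|X_j-U_j|+\E|Y_i-V_i|.
\]
The sum of the right-hand side over the strong pairs is $o(n)$, and so
only $o(n)$ strong pairs have $|\Cov(X_j,Y_i)|<\varepsilon/2$. For
each of them, replace neuron $i$ of $\Psi_0$ by a constant. When
$\delta$ is sufficiently small, the resulting network $\Psi$ has
properties (i), (ii), (iii) with $K=\lceil2\varepsilon^{-2}\rceil$.
\end{proof}

\section{Pseudorandom number generators}\label{sec.prg}
By Theorem~\ref{thm.cycle}, a large network with period $2^n$ can look
random only if nearly half of its neurons, or more, are hidden. We now
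show that hiding neurons does help.

A {\em pseudorandom function\/} is a sequence of Boolean functions
$F_q(k,c)$, where the argument $c$ has $q$ bits and the key $k$ has
polynomially many, with the following property: for a uniformly random
key, no oracle circuits of polynomial size distinguish $F_q(k,\cdot)$
from a random function with non-negligible advantage. It has {\em
logarithmic depth\/} if $F_q$ is computed by circuits of fan-in two
and depth $O(\log q)$. The existence of such functions is a standard
assumption; see Naor and Reingold~\cite{NR04} for a construction based
on the decisional Diffie-Hellman assumption.

\begin{theorem}\label{thm.prg}
Assume that a pseudorandom function of logarithmic depth exists and
let $0<\varepsilon<1$. For all sufficiently large $n$, there is an
$n$-neuron McCulloch-Pitts network with period $2^n$ and with
$\lceil n^{1-\varepsilon}\rceil$ designated neurons such that the
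following holds. If the initial state is uniformly random, then no
circuits of polynomial size distinguish, with non-negligible
advantage, the joint record of the designated neurons over
polynomially many steps from independent tosses of a fair coin.
\end{theorem}

The network is fixed, so its weights need not be kept secret.

For a set $S$ of coordinates, let $R_S$ be the mapping that negates
the coordinates in $S$ if they are all equal and does nothing
otherwise. Let $N_S$ be $R_S$ followed by negation of the coordinates
in $S$. Both are permutations of the cube. Both are {\em odd,\/} by
which we mean that they commute with $x\mapsto-x$. The mapping $N_S$
fixes the all-ones vector $\one$ and its negative.

\begin{lemma}\label{lem.laminar}
Let $S_1,\ldots,S_k$ be sets such that, whenever $a<b$, the set $S_b$
is contained in $S_a$ or disjoint from it. Applying
$R_{S_1},\ldots,R_{S_k}$ in this order, and then negating and
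permuting coordinates in any fixed way, defines a McCulloch-Pitts
network.
\end{lemma}
\begin{proof}
Each mapping that precedes $R_{S_b}$ negates all of $S_b$ or none of
it. Hence $x_i$ is negated once for each $S_b$ that includes $i$ and
on which $x$ is constant. Let $T_1\subseteq\ldots\subseteq T_r$ be the
sets that include $i$. The linear form
$\ell_s(x)=\sum_{j\in T_s}(x_i-x_j)$ vanishes when $x$ is constant on
$T_s$ and has the sign of $x_i$ otherwise. With $\ell_{r+1}(x)=x_i$,
the new value of $x_i$ is the sign of the first nonzero number among
$\ell_1(x),-\ell_2(x),\ell_3(x),\ldots$, which is
$\sgn\sum_s(-4n)^{1-s}\ell_s(x)$.
\end{proof}

Call a permutation of a cube {\em cyclic\/} if it has just one cycle.
Call an odd permutation of $\{\pm1\}^m$ with $m\ge2$ {\em
admissible\/} if it fixes $\pm\one$ and the remaining points form two
cycles, each the negative of the other. These cycles have odd length
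$2^{m-1}-1$, and so the square of an admissible permutation is
admissible. The next lemma adapts the classical method of joining
cycles~\cite{Fre82}.

\begin{lemma}\label{lem.join}
Let $\Theta$ be an odd cyclic permutation of $\{\pm1\}^a$. Add $m$ new
coordinates, let $S$ be the set of all $a+m$ coordinates, and let $S'$
be $S$ without its last coordinate.
\begin{itemize}
\item[(i)] If $m=1$, then $(\Theta\times{\rm id})\circ R_S$ is odd and
cyclic.
\item[(ii)] If $Q$ is an admissible permutation of $\{\pm1\}^m$, then
$(\Theta\times Q)\circ R_{S'}\circ R_S$ is odd and cyclic.
\end{itemize}
\end{lemma}
\begin{proof}
Only powers of $\Theta$ commute with $\Theta$, and so $\Theta^L$ with
$L=2^{a-1}$ is negation. The mappings $R_S$ and $R_{S'}$ change the
block of the first $a$ coordinates at most by a sign, and they act
only when this block is constant. The block is therefore constant
exactly once in every $L$ steps. It suffices to prove that the $L$-th
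power of our permutation is cyclic on the states $(u\one,y)$ with
$u=\pm1$. We describe such a state by $u$ and $z=uy$.

In case (i), the $L$-th power sends $z$ to $-z$. In two applications,
$u$ is negated twice by $\Theta^L$ and once by $R_S$, and so all four
states lie on one cycle.

In case (ii), let $\one'$ be $\one$ with its last coordinate negated.
The mapping $R_{S'}\circ R_S$ sends $z=\one$ to $z=\one'$, keeping
$u$. It sends $z=\one'$ to $z=\one$, negating $u$. It fixes all other
states. Thus the $L$-th power acts on $z$ as the transposition of
$\one$ and $\one'$ followed by $-Q^L$. Since $Q^L$ is admissible,
$-Q^L$ has just two cycles, namely $\{\one,-\one\}$ and everything
else. The transposition joins them. While $z$ goes once around the
resulting cycle, $u$ is negated $2^m+1$ times, and so all $2^{m+1}$
states lie on one cycle.
\end{proof}

Let $\Gamma_p$ be the result of applying
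$R_{\{1,\ldots,p\}},\ldots,R_{\{1,2\}},R_{\{1\}}$ in this order. By
Lemmas~\ref{lem.laminar} and~\ref{lem.join}(i), it is a
McCulloch-Pitts network with period $2^p$. Up to negating every other
coordinate, it is the network of~\cite{CG12}.

This is enough to show that the constant $\frac12$ in
Theorem~\ref{thm.cycle}(b) cannot be lowered. For a large $n$, choose
an integer $p$ such that $\log_2n\le p<\log_2n+2$ and $n-p$ is even.
Arrange the last $n-p$ neurons in pairs, and let $P$ swap the two
neurons in each pair. On the states whose first $p$ coordinates are
equal, the $2^{p-1}$-th powers of $P\circ\Gamma_n$ and $\Gamma_n$
agree, and so the network $P\circ\Gamma_n$ has period $2^n$. On all
other states, each paired neuron copies its partner. A set consisting
of one neuron from each pair has size $n/2-O(\log n)$, and all its
neurons $i,j$ satisfy $|\cov(j,i)|\le4/n$.

To prove Theorem~\ref{thm.prg}, we need more elaborate computations.
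By a {\em reversible circuit\/} on $l$ bits we mean a product of
gates, each a permutation of $\{0,1\}^l$ that involves at most three
of the bits. No additional working space is allowed. We identify a
point $(x_0,x_1,\ldots,x_l)$ of $\{\pm1\}^{l+1}$ with the pair
$(x_0,b)$, where $b\in\{0,1\}^l$ and $x_j=(-1)^{b_j}x_0$.

\begin{lemma}\label{lem.gates}
If a reversible circuit with $s$ gates on $l\ge3$ bits computes a
permutation $\gamma$ with $\gamma(0)=0$, then
$(x_0,b)\mapsto(x_0,\gamma(b))$ is a product of $O(s)$ mappings $N_S$
with $|S|\le4$.
\end{lemma}
\begin{proof}
Let $z_t$ be the result of applying the first $t$ gates to $0$.
Replace the $t$-th gate $\gamma_t$ by
$b\mapsto\gamma_t(b+z_{t-1})+z_t$, with addition modulo $2$. The
product is unchanged, and each new gate fixes $0$ and involves the
same bits as before. It corresponds to an odd permutation of
$\{\pm1\}^4$ that fixes $\pm\one$. It remains to show that the
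mappings $N_S$ with $S\subseteq\{0,1,2,3\}$ generate all such
permutations.

Name a point of $\{\pm1\}^4$ by the set of its negative coordinates.
The fourteen nonconstant points are those of
\[
\Sigma=\{0,\;1,\;2,\;3,\;23,\;13,\;12\}
\]
and their negatives. The mapping $\mu=N_{\{1,2,3\}}$ acts on $\Sigma$
as $(1,23)(2,13)(3,12)$. Each $N_{\{i,j\}}$ swaps two coordinates; set
$\nu=N_{\{0,1\}}\circ N_{\{2,3\}}$. Then $\nu\circ\mu$ acts by
\[
0\mapsto1\mapsto23\mapsto0,\;\;\;\;\;\;
2\mapsto-13\mapsto-3\mapsto12\mapsto2,
\]
and so its fourth power acts on $\Sigma$ as the $3$-cycle $(0,1,23)$.
Permuting coordinates $1,2,3$, we also get $(0,2,13)$ and $(0,3,12)$.
These three generate the alternating group on $\Sigma$, and with $\mu$
they generate the symmetric group. Up to a permutation of $\Sigma$,
the mapping $\nu$ negates exactly two of the seven points, while
$N_{\{0,1,2,3\}}$ negates all seven. Hence we get all signed
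permutations of $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.prg}]
We first construct an admissible permutation with pseudorandom
trajectories by conjugating a fixed long cycle, an idea used
in~\cite{NR02}. Read $b\in\{0,1\}^l$ as an integer. Its digits,
starting from the least significant, are divided into a $q$-bit
argument $c$, a key $k$, an output bit $e$, and two spare bits. Let
$\pi$ add $F_q(k,c)+F_q(0,0)$ to $e$ modulo $2$. Let $\iota$ fix $0$
and permute the other integers by
$1\mapsto2\mapsto\ldots\mapsto2^l-1\mapsto1$. Then
\[
G(x_0,b)=(x_0,\;\pi\iota\pi^{-1}(b))
\]
is an admissible permutation of $\{\pm1\}^m$ with $m=l+1$.

We claim that $\pi$ and $\iota$ have reversible circuits of size
polynomial in $q$. Ben-Or and Cleve~\cite{BC92} showed that, for a
formula $f$ of depth $t$ over the two-element field and for three
further bits $r_1,r_2,r_3$ with arbitrary values, at most $4^t$ gates
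suffice to add $r_2f$ to $r_1$ and leave everything else unchanged.
Let $r_1$ be $e$ and let $r_2,r_3$ be the spare bits. Running their
circuit twice, and complementing $r_2$ after each run, adds $f$ to
$e$. This takes care of $\pi$.

As for $\iota$, call a permutation a {\em flip\/} if it complements
one bit when certain other bits all equal $1$, and leaves at least one
bit uninvolved. Every flip has a reversible circuit of size
$O(l)$~\cite[Section 7]{Bar95}. Incrementing the lowest $l-1$ bits
modulo $2^{l-1}$ is a product of $l-1$ flips. It differs from $\iota$
at exactly three points, and so $\iota$ is its product with a
$3$-cycle. The flip of bit $1$ controlled by bits $3,4,\ldots,l$ and
the flip of bit $3$ controlled by bits $1,2,5,\ldots,l$ move just one
common point, and so their commutator is a $3$-cycle. Any three
distinct points of $\{0,1\}^l$ are affinely independent modulo $2$.
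Hence all $3$-cycles are conjugate under affine permutations, which
take $O(l^2)$ gates. This proves the claim.

By Lemma~\ref{lem.gates}, we have $G=G_D\circ\ldots\circ G_1$, where
each $G_s$ is the identity or an $N_S$ with $|S|\le4$. We may assume
that $D$ is a power of two and that $Dm\le q^{\alpha}$ for some
constant $\alpha$ and all $q\ge2$. Set
\[
q=\lfloor n^{\varepsilon/(2\alpha)}\rfloor,\;\;\;\;\;
r=\lceil n^{1-\varepsilon}\rceil,\;\;\;\;\;p=n-rDm.
\]
For large $n$, we have $p\ge n/2$, and so $D$ divides $L=2^{p-1}$.

Our network consists of a {\em clock\/} of $p$ neurons and of $r$ {\em
rings.\/} Each ring consists of $D$ {\em registers\/} of $m$ neurons,
numbered modulo $D$. Let $P$ be the mapping that, in each ring and for
all $s=1,\ldots,D$ at once, applies $G_s$ to the content of register
$s-1$ and moves the result to register $s$. List the neurons,
beginning with the clock and continuing register by register, so that
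the last neuron of each register is not involved in the $G_s$ applied
to that register. Let $E$ apply the mappings $R_S$, from the longest
$S$ to the shortest, where $S$ runs through the initial segments of
this list with lengths
\[
1,2,\ldots,p\;\;\;\mbox{ and }\;\;\;p+jm-1,\;\;p+jm
\;\;\;\;\;(j=1,2,\ldots,rD).
\]
By Lemma~\ref{lem.laminar}, $\Phi=P\circ E$ is a McCulloch-Pitts
network.

To find its period, observe that the clock evolves by $\Gamma_p$ up to
sign, and so it is constant once in every $L$ steps. At all other
steps, the registers evolve by $P$. The mapping $P^D$ acts on each
register separately, as a conjugate of $G$ by an odd permutation that
fixes $\pm\one$. Hence $P^L$ acts on the $j$-th register of our list
as an admissible permutation $Q_j$. When we represent a constant clock
by a single coordinate, $\Phi^L$ becomes the permutation $\Theta_{rD}$
defined by
\[
\Theta_0(u)=-u,\;\;\;\;\;\;
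\Theta_j=(\Theta_{j-1}\times Q_j)\circ R_{S'_j}\circ R_{S_j},
\]
where $S_j$ and $S'_j$ consist of the first $1+jm$ and the first $jm$
coordinates. By Lemma~\ref{lem.join}(ii), this permutation is cyclic.
Thus $\Phi$ has period $2^n$.

In each ring, designate the neuron of register $0$ that carries the
output bit. Start from a uniformly random state and run $\Phi$ for $T$
steps, where $T$ is polynomial in $n$. The state is uniform at every
step, and so the clock is never constant, except with probability at
most $T2^{1-p}$. We may therefore suppose that the registers evolve by
$P$. Then their $rD$ initial contents travel around the rings without
interacting. They are independent and uniform when they first reach
register $0$, and each further round applies $G$ to them.

The record of a designated neuron is thus an interleaving of $D$
sequences. Except with probability at most $(T+1)2^{-q}$, which covers
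both $b=0$ and an overflow of $c$, each of these sequences has the form
\[
\sigma\,(-1)^{F_q(k,c)},\;\;\sigma\,(-1)^{F_q(k,c+1)},\;\;
\sigma\,(-1)^{F_q(k,c+2)},\;\;\ldots
\]
Here the sign $\sigma$, the key $k$, and the argument $c$ are uniform
and independent, within each sequence and across all $rD$ sequences.
Replace the $rD$ functions $F_q(k,\cdot)$ by independent random
functions, one at a time. Since $n$ is bounded by a polynomial in $q$,
this changes the acceptance probability of a circuit of polynomial
size only negligibly. After the last replacement, the record consists
of independent tosses of a fair coin.
\end{proof}

We close with two questions. First, under the assumption of
Theorem~\ref{thm.prg}, the largest number of neurons that can fire
pseudorandomly in a network with period $2^n$ is at least
$n^{1-\varepsilon}$ and at most about $n/2$. Is it linear in $n$?
Second, Chv\'atal and Goldsmith asked how many networks have period
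$2^n$. Theorem~\ref{thm.sparse} shows that, for each fixed $\eta$, all
of them lie within error $\eta$ of a list of only $2^{O(n\log n)}$
mappings. How many are there when no error is allowed?

\end{document}
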